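# Storage Efficient Auxiliary Networks for Federated Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated split learning (FSL) with local losses, an auxiliary network stands in for the server while the clients train. We ask how small this network can be if minimizing the local loss must still select a client-side model that is nearly best for the server. We study population objectives in the worst case over client-side model classes, with smashed data in the unit ball of $\mathbb R^d$ and weight decay $\lambda$ at the server. For a linear support vector machine (SVM) server and a fixed tolerance, the answer depends on how many samples one term of the local loss couples. Every per-sample loss needs $\Omega(d)$ trainable auxiliary bits. With identically distributed clients, a loss on pairs needs only $\tilde O(\lambda^{-2})$ bits, whatever $d$ is. For triples, and for every larger fixed number of samples, the optimal size is $\tilde\Theta(\min\{d,1/\lambda\})$. With eight heterogeneous clients, $\Omega(d)$ bits can be necessary however many samples are coupled. The constructions extend to non-convex servers with a dense, weight-decayed first layer and a Lipschitz loss.

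## I. Introduction

Federated learning trains a model on data that remain with the clients [1]. FSL relieves these clients of most of the model: they compute the early layers and upload the resulting activations, called smashed data, to a server that holds the rest [2]. To avoid returning gradients, Han et al. [3] attach an auxiliary network to the client-side model and train both with a local loss. CSE-FSL, due to Mu and Shen [4], [5], combines this idea with a single server-side model and infrequent uploads.

The auxiliary network then becomes a cost of its own, since it is stored, uploaded and aggregated. In the F-EMNIST experiment of [4, Table I], CSE-FSL stores 4.14M parameters, whereas the single-model baseline without auxiliary networks stores 1.28M. One could shrink the auxiliary network by showing it only a low-dimensional summary of the smashed data. However, the client-side model is trained against that summary, and it may learn features that suit the auxiliary network and are of little use to the server.

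This work determines how much auxiliary storage is needed to rule out that failure. We allow any auxiliary architecture and any local loss on smashed data and labels. We first show that the per-sample form of the loss, used in [3]–[5], is itself an obstacle: against a linear server, the auxiliary network must be essentially as large as the server.

We then remove the obstacle for independent and identically distributed (IID) clients. The auxiliary network reads a random sketch of the smashed data, and an extra loss term on two or three samples certifies that the server could reproduce its predictions. The certificate holds for all client-side models at once, so training cannot exploit the sketch. Finally, a lower bound from real algebraic geometry shows that three samples give the optimal dependence on $d$ and $\lambda$, up to a logarithm, among losses that couple a fixed number of samples.

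Section II formulates the question and reviews earlier work. Section III presents the constructions and the storage bounds. Section IV contains the proofs, and Section V concludes.

## II. Existing Federated Split Learning with Local Losses

### A. The Server-Side Problem

Client $i\in\{1,\dots,N\}$ draws inputs and labels from a law $\nu_i$, and the label set is finite. Put $\nu=\frac1N\sum_i\nu_i$. The clients have *overlap* $\alpha\in(0,1]$ if $\nu_i\ge\alpha\nu$ as measures for every $i$. The IID case is $\alpha=1$.

A client-side model $g$ maps an input to smashed data $u\in\mathbb R^d$. Let $P_{g,i}$ be the law of $z=(u,y)$ at client $i$, and let $P_g$ be the average of these laws. A *task* consists of the laws $\nu_i$ and a class $\mathcal G$ of client-side models.

The server has a first layer $W\in\mathbb R^{q\times d}$. Its remaining parameters $\theta$ lie in a finite set $\Theta$, as they do at finite precision. The value of $g$ to the server is

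$$
F_s(g)=\min_{W,\theta}\ \mathbb E_{P_g}\,\ell(Wu,\theta;y)+\lambda\|W\|_F^2,\qquad 0<\lambda\le1. \tag{1}
$$

**Assumption 1.** The smashed data satisfy $\|u\|\le1$.

**Assumption 2.** The loss $\ell$ is nonnegative and 1-Lipschitz in its first argument. Some $\theta_0$ satisfies $\ell(0,\theta_0;y)\le1$ for all $y$.

Both assumptions hold throughout, and convexity is not required. They imply that a minimizer of (1) has $\lambda\|W\|_F^2\le1$. Our lower bounds use the *SVM server*, which has $q=1$, no parameter $\theta$, labels $\pm1$, and $\ell(v;y)=(1-yv)_+$.

### B. Auxiliary Networks

A *design of order $B$ with $p$ bits* consists of a random seed $\omega$ shared by the clients, a set $\mathcal A$ of at most $2^p$ auxiliary parameter values, and bounded measurable local losses $\psi_\omega(a;z_1,\dots,z_B)$. The losses may be arbitrarily large. The design may depend on the server, but not on the task. The clients minimize

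$$
F_c(g)=\min_{a\in\mathcal A}f(g,a),\qquad
f(g,a)=\frac1N\sum_{i=1}^N\mathbb E_{P_{g,i}^{\otimes B}}\,\psi_\omega(a;z_1,\dots,z_B). \tag{2}
$$

The order is not the mini-batch size. A mini-batch average of per-sample losses, as in CSE-FSL, has order one.

We call a design *$\varepsilon$-faithful* if, for every task in the setting considered, with probability at least $2/3$ over $\omega$, every minimizer $\hat g$ of $F_c$ on $\mathcal G$ satisfies

$$
F_s(\hat g)\le\inf_{g\in\mathcal G}F_s(g)+\varepsilon.
$$

### C. Large Auxiliary Networks

The obvious faithful design copies the server. Use the loss in (1) and restrict $W$ to an $(\varepsilon/3)$-net of the ball $\lambda\|W\|_F^2\le1$. Then $F_s\le F_c\le F_s+\varepsilon$ for arbitrary clients. For $\varepsilon\le1/2$, this costs

$$
\log_2|\Theta|+O\big(qd\log(1/\lambda\varepsilon)\big)\ \text{bits}. \tag{3}
$$

Existing analyses do not say whether this cost is needed. The results of [4]–[6] concern stationarity of the separate objectives. FSL-SAGE [7] targets the joint objective, but it uses server feedback and its bound contains the error of the auxiliary model. The effect of auxiliary size has been studied experimentally [5], [6], [8].

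Pairwise local losses have been used before. Nøkland and Eidnes [9] match feature similarities to label similarities. Duan, Yu and Príncipe [10] justify a pairwise objective when one representation is simultaneously best at separating all differently labelled pairs. We need no such assumption.

The closest theory is multi-observation elicitation [11], which shows that coupling samples can reduce the dimension needed to elicit a statistic, and which uses real algebraic geometry for lower bounds. Kong and Valiant [12] estimate the best linear risk from products of inner products without learning the predictor. We are not aware of earlier matching bounds on the size of a faithful auxiliary network.

## III. Storage Efficient Auxiliary Networks

### A. Sketched Auxiliary Network

Let $S\in\mathbb R^{m\times d}$ have entries $\pm1/\sqrt m$, with uniform and $4\lceil\log_2(2m)\rceil$-wise independent signs. The standard polynomial construction generates $S$ from a seed of $O(\log m\,\log(dm))$ bits. The matrix is never trained and need not be stored.

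The auxiliary network replaces $Wu$ by $ASu$, where $A\in\mathbb R^{q\times m}$. Such a projection preserves large-margin predictors for a fixed data distribution [13]. Here the distribution is chosen by a training process that sees $S$, so an additional term is needed.

### B. Local Losses

Fix a tolerance $\varepsilon\in(0,1/2]$ and put $\eta=\varepsilon/6$.

**Step 1: feedforward.** A client computes the smashed data $u_1,\dots,u_B$ of independent local samples, and their sketches.

**Step 2: local loss.** The design of order two has parameters $a=(A,\theta)$ and penalizes the distortion of inner products:

$$
\psi^{(2)}=\ell(ASu_1,\theta;y_1)+\lambda\|A\|_F^2+\frac{\big(\langle Su_1,Su_2\rangle-\langle u_1,u_2\rangle\big)^2}{64\alpha\lambda^2\eta}. \tag{4}
$$

The design of order three has parameters $a=(A,C,\theta)$, with $C\in\mathbb R^{q\times m}$. Writing $e_j=ASu_1-\langle u_j,u_1\rangle CSu_j$ for $j=2,3$, it uses

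$$
\psi^{(3)}=\ell(ASu_1,\theta;y_1)+\lambda\langle u_2,u_3\rangle\langle CSu_2,CSu_3\rangle+\frac{\langle e_2,e_3\rangle}{4\eta}. \tag{5}
$$

The small matrix $C$ and the data together define a full server layer $CS\,\mathbb E[uu^\top]$. The last two terms measure its norm and its agreement with the auxiliary network, although it is never formed.

**Step 3: update and aggregation.** The clients minimize (2) and aggregate $g$ and $a$ as in CSE-FSL. The server still receives the unsketched smashed data and returns no gradients. For counting bits, $A$ and $C$ range over finite nets specified in Section IV.

### C. Storage Analysis

The first result identifies two settings in which (3) is essentially optimal.

**Proposition 1.** *Consider the SVM server with $\lambda\le1/4$, and let $\varepsilon<1/2$. An $\varepsilon$-faithful design has $p\ge d/12-1$ in each of these settings:*

1. *order one and IID clients;*
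2. *any order and eight clients with unrestricted laws.*

*The hard tasks use linear client-side models with $8d$ binary weights.*

The second bound persists if clients also have unlimited private auxiliary parameters. It therefore concerns the part of the auxiliary network that must be shared.

Once the clients overlap, two samples remove the dependence on $d$.

**Proposition 2.** *For clients with overlap $\alpha$, the loss (4) gives an $\varepsilon$-faithful design with*

$$
p=\log_2|\Theta|+O\left(\frac{q}{\alpha\lambda^2\varepsilon^2}\log\frac1{\lambda\varepsilon}\right).
$$

**Proposition 3.** *For IID clients, the loss (5) gives an $\varepsilon$-faithful design with*

$$
p=\log_2|\Theta|+O\left(\frac{q}{\lambda\varepsilon^3}\log\frac1{\lambda\varepsilon}\right).
$$

Neither bound depends on the size of $\mathcal G$. Both tolerate inexact training: an error $\xi$ in minimizing (2) adds at most $\xi$ to $F_s$.

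No fixed order improves the factor $1/\lambda$ by more than a logarithm.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. For the SVM server, IID clients and $\varepsilon\le1/3$, every $\varepsilon$-faithful design of order $B$ has*

$$
p\ge c\min\left\{\frac d{B^2},\frac1{\lambda B^{12}}\right\}-\log_2(12B).
$$

We have not optimized $c$ or the powers of $B$. Table I combines the four propositions with (3).

**Table I.** Auxiliary bits for the SVM server, with $\lambda\le1/4$, fixed $\varepsilon\le1/3$ and fixed $B$. Constants and factors of $\log(1/\lambda)$ are omitted.

| Clients | Order | Necessary | Sufficient |
|---|---|---|---|
| IID | $B=1$ | $d$ | $d$ |
| IID | $B=2$ | $\min\{d,1/\lambda\}$ | $\min\{d,1/\lambda^2\}$ |
| IID | $B\ge3$ | $\min\{d,1/\lambda\}$ | $\min\{d,1/\lambda\}$ |
| Unrestricted | any | $d$ | $d$ |

The separation also holds for a wide non-convex server.

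**Proposition 5.** *Suppose that the server predicts $\langle\theta,\mathrm{ReLU}(Wu)\rangle$, where $\theta$ ranges over the unit ball, and uses the hinge loss in (1). Let $\lambda\le1/16$, $\varepsilon<1/2$ and $q\ge\lceil4/(\lambda\varepsilon^2)\rceil$. For IID clients, an $\varepsilon$-faithful design of order one needs $d/12-1$ bits. At order three, $O(\lambda^{-2}\varepsilon^{-5}\log(1/\lambda\varepsilon))$ bits suffice, independently of $d$ and $q$.*

## IV. Proofs

### A. Proof of Proposition 1

The label $y$ is uniform on $\{\pm1\}$. The input is $y$ times the $j$-th standard basis vector of $\mathbb R^8$. In the first setting, every client draws $j$ uniformly. In the second, client $j$ always uses index $j$.

For $\sigma\in\{\pm1\}^d$, put $v_\sigma=2\sqrt{\lambda/d}\,\sigma$, which has norm at most one. Consider the linear models $g$ with columns $v_{\sigma_1},\dots,v_{\sigma_8}$.

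Let $g_\sigma$ have all columns equal to $v_\sigma$. The choice $w=v_\sigma/\|v_\sigma\|^2$ gives $F_s(g_\sigma)\le1/4$.

Let $\mathcal B$ consist of the models for which $\bar\sigma=\frac18\sum_j\sigma_j$ satisfies $\|\bar\sigma\|^2\le d/4$. Since $(1-x)_+\ge1-x$, every $g\in\mathcal B$ has

$$
F_s(g)\ge\min_w\left\{1-2\sqrt{\lambda/d}\,\langle w,\bar\sigma\rangle+\lambda\|w\|^2\right\}=1-\frac{\|\bar\sigma\|^2}d\ge\frac34 .
$$

Fix the seed and put $\tau=\min_{\mathcal B}F_c$. Success on the class $\{g_\sigma\}\cup\mathcal B$ requires $F_c(g_\sigma)<\tau$.

In both settings, the local objective has the form

$$
f(g,a)=\frac18\sum_{j=1}^8\phi_a(\sigma_j). \tag{6}
$$

In the second setting, this form survives minimization over private parameters.

Let $E_a=\{\sigma:\phi_a(\sigma)<\tau\}$. Suppose that it is nonempty, and let $\mu$ be its mean. If $\|\mu\|^2\le d/8$, then eight independent uniform elements of $E_a$ satisfy

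$$
\mathbb E\|\bar\sigma\|^2\le\|\mu\|^2+d/8\le d/4 .
$$

Some such tuple defines a model in $\mathcal B$. By (6), its local objective is below $\tau$, a contradiction. Hence $\|\mu\|^2>d/8$.

A sign with mean $x$ has entropy at most $\ln2-x^2/2$. Subadditivity of entropy therefore gives $|E_a|\le2^de^{-d/16}$. Thus each seed succeeds for at most a fraction $2^pe^{-d/16}$ of the vectors $\sigma$. Averaging over the seed gives $2/3\le2^pe^{-d/16}$, which implies the claim. ∎

### B. Properties of the Sketch

Four-wise independence gives the usual identities [14]

$$
\mathbb E_S\langle Sx,Sx'\rangle=\langle x,x'\rangle,\qquad
\operatorname{Var}_S\langle Sx,Sx'\rangle\le\frac2m\|x\|^2\|x'\|^2. \tag{7}
$$

We also need a subspace estimate. If $r\le m$ and $V$ has at most $2r$ orthonormal columns, then $X=V^\top(S^\top S-I)V$ satisfies

$$
\mathbb E_S\|X\|_{\rm op}^2\le c_0\,r/m \tag{8}
$$

for an absolute constant $c_0$.

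To see this, first let the signs be fully independent. The rows of $\sqrt m\,SV$ are then independent, centered, isotropic and sub-Gaussian with an absolute constant. By [15, Theorem 4.6.1], with probability at least $1-2e^{-t^2}$,

$$
\|X\|_{\rm op}=O(\gamma+\gamma^2),\qquad\gamma=(\sqrt{2r}+t)/\sqrt m .
$$

For $j=\lceil\log_2(2r)\rceil$, integrating this tail gives $(\mathbb E\|X\|_{\rm op}^{2j})^{1/j}=O(r/m)$. Now $\operatorname{tr}X^{2j}$ has degree $4j$ in the signs, so its expectation is the same for our sketch. Hence, for our sketch,

$$
\mathbb E\|X\|_{\rm op}^2\le(\mathbb E\operatorname{tr}X^{2j})^{1/j}\le(2r)^{1/j}O(r/m)=O(r/m).
$$

Both upper bounds follow from two statements. Fix $g^*\in\mathcal G$, independently of the seed, with $F_s(g^*)\le\inf_{\mathcal G}F_s+\eta$. We shall prove that

$$
F_s(g)\le f(g,a)+\eta\quad\text{for all }g,\ a\text{ and }S, \tag{9}
$$

$$
F_c(g^*)\le F_s(g^*)+4\eta\quad\text{with probability at least }2/3. \tag{10}
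$$

On the event (10), any $(\hat g,\hat a)$ that minimizes $f$ to within $\xi$ has $F_s(\hat g)\le\inf_{\mathcal G}F_s+6\eta+\xi$, as required.

In the proofs of (10), we write $P=P_{g^*}$, let $(W,\theta)$ attain $F_s(g^*)$, and set $A=WS^\top$. We use the events

$$
\mathbb E_P\|ASu-Wu\|^2\le\eta^2,\qquad
\lambda\|A\|_F^2\le\lambda\|W\|_F^2+\eta,\qquad
\mathbb E_P\|Su\|^2\le2. \tag{11}
$$

By (7), the first left-hand side has mean at most $2/(\lambda m)$. The other two have means $\lambda\|W\|_F^2$ and $\mathbb E_P\|u\|^2$. By Minkowski's inequality, each of these two has variance at most $2/m$. Markov's and Chebyshev's inequalities show that (11) fails with probability at most $6/(\lambda\eta^2m)$.

### C. Proof of Proposition 2

**Proof of (9).** Fix $g$, $(A,\theta)$ and $S$. Define operators into $L^2(P_g)$ by $\Phi w=\langle w,u\rangle$ and $\Psi b=\langle b,Su\rangle$, and put $K=\Phi\Phi^*$. The Hilbert–Schmidt norm $\delta$ of $\Psi\Psi^*-K$ satisfies

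$$
\delta^2=\mathbb E_{P_g\otimes P_g}\big(\langle Su,Su'\rangle-\langle u,u'\rangle\big)^2 .
$$

In particular, $\Psi\Psi^*\preceq K+\delta I$. If $\delta=0$, replace it below by a positive number tending to zero.

For each row $b$ of $A$, set $w=\Phi^*(K+\delta I)^{-1}\Psi b$. Then $\Psi b-\Phi w=\delta(K+\delta I)^{-1}\Psi b$, so

$$
\|w\|^2+\frac{\|\Psi b-\Phi w\|^2}\delta=\big\langle\Psi b,(K+\delta I)^{-1}\Psi b\big\rangle\le\|b\|^2 .
$$

Let $W'$ have these vectors $w$ as its rows, and put $\rho^2=\mathbb E\|ASu-W'u\|^2$. Evaluating (1) at $(W',\theta)$ gives

$$
F_s(g)\le\mathbb E\,\ell(ASu,\theta;y)+\lambda\|A\|_F^2+\rho-\lambda\rho^2/\delta .
$$

The last two terms satisfy

$$
\rho-\frac{\lambda\rho^2}\delta\le\frac\delta{4\lambda}\le\eta+\frac{\delta^2}{64\lambda^2\eta}.
$$

Overlap gives $\frac1N\sum_iP_{g,i}\otimes P_{g,i}\ge\alpha P_g\otimes P_g$. Hence the last term of (4) contributes at least $\delta^2/(64\lambda^2\eta)$ to $f(g,a)$. This proves (9).

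**Proof of (10).** Take $m=\lceil20/(\alpha\lambda^2\eta^2)\rceil$. Then (11) fails with probability at most $3/10$. By (7) and Markov's inequality, the last term of (4) contributes more than $\eta$ to $f(g^*,a)$ with probability at most $1/640$. Outside these events, $f(g^*,a)\le F_s(g^*)+3\eta$.

Round $A$ to a $\zeta$-net of the Frobenius ball of radius $\sqrt{2/\lambda}$, where $\zeta=\eta/20$. By (11), this increases $f$ by at most $5\zeta<\eta$. A ball of radius $R$ in dimension $qm$ has a $\zeta$-net of size at most $(1+2R/\zeta)^{qm}$, which gives the stated number of bits. ∎

### D. Proof of Proposition 3

**Proof of (9).** Put $\Sigma=\mathbb E_{P_g}[uu^\top]$ and $W_C=CS\Sigma$. Independence of the three samples gives

$$
f(g,a)=\mathbb E\,\ell(ASu,\theta;y)+\lambda\|W_C\|_F^2+\frac{\rho^2}{4\eta},\qquad
\rho^2=\mathbb E\|ASu-W_Cu\|^2. \tag{12}
$$

Evaluate (1) at $(W_C,\theta)$ and use $\rho\le\eta+\rho^2/(4\eta)$.

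**Proof of (10).** We must approximate $W$ by a matrix of the form $CS\Sigma$. Using the range of $\Sigma S^\top$ is standard in randomized linear algebra [16], and the block decomposition below follows [17].

Take $r=\lceil4/(\lambda\eta^2)\rceil$ and $m=\lceil c_1r/\eta\rceil$, where $c_1$ is a large absolute constant. Write

$$
\Sigma=U\Lambda U^\top+\Sigma_\perp,
$$

where $\Lambda$ contains the eigenvalues greater than $1/r$. Since $\operatorname{tr}\Sigma\le1$, the matrix $U$ has fewer than $r$ columns. If it has none, the construction below is read as $C=0$.

Sort the remaining eigenvalues in decreasing order and divide them into blocks of size $r$, the last possibly smaller. Let $U_1,U_2,\dots$ contain the corresponding eigenvectors. The largest eigenvalue $\beta_i$ in block $i$ satisfies $\beta_1\le1/r$, and $\beta_i\le1/((i-1)r)$ for $i\ge2$. Thus $\sum_i\beta_i^2\le3/r^2$.

Put $G=U^\top S^\top SU$ and $Z=\|\Sigma_\perp S^\top SU\|_{\rm op}$. Applying (8) to each matrix $[U,U_i]$ gives

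$$
\mathbb EZ^2\le\sum_i\beta_i^2\,\mathbb E\|U_i^\top(S^\top S-I)U\|_{\rm op}^2\le\frac{3c_0}{rm}.
$$

For $c_1$ large enough, Markov's inequality shows that, with probability at least $2/3$, the events (11) hold together with

$$
G\succeq I/2,\qquad(2rZ)^2\le\eta .
$$

On this event, choose $C=WU\Lambda^{-1}G^{-1}U^\top S^\top$. Then $\|C\|_F\le r\sqrt{2/\lambda}$, and

$$
W_C=WUU^\top+H,\qquad H=WU\Lambda^{-1}G^{-1}U^\top S^\top S\Sigma_\perp .
$$

The rows of $H$ are orthogonal to the columns of $U$, and $\|H\|_F\le2rZ\|W\|_F\le\sqrt\eta\,\|W\|_F$. Therefore

$$
\lambda\|W_C\|_F^2\le\lambda\|W\|_F^2+\eta .
$$

The rows of $W_C-W$ are also orthogonal to the columns of $U$, so

$$
\mathbb E_P\|(W_C-W)u\|^2\le\frac{\|W_C-W\|_F^2}r\le\frac4{\lambda r}\le\eta^2 .
$$

Together with (11), this gives $\rho\le2\eta$. By (12), $f(g^*,a)\le F_s(g^*)+3\eta$.

Finally, round $A$ and $C$ to a $\zeta$-net of the Frobenius ball of radius $r\sqrt{2/\lambda}$, with $\zeta=\eta/20$. By (11), $ASu$ moves by at most $\sqrt2\zeta$ in $L^2(P)$. The matrix $W_C=\mathbb E[CSu\,u^\top]$ moves by at most $\sqrt2\zeta$ in Frobenius norm. The three terms of (12) increase by at most $2\zeta$, $5\zeta$ and $3\zeta$, respectively, and the total is less than $\eta$. The two nets require $O(qm\log(1/\lambda\varepsilon))$ bits. ∎

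### E. Proof of Proposition 4

We construct a grid of client-side models. Cell centers are good for the server, while points lying on many cell walls are bad. A polynomial of low degree can prefer only a small fraction of the centers to all the bad points. Counting connected components for lower bounds goes back to work such as [18], and our count of cells is in the manner of Vitushkin and Yomdin [19].

We use Milnor's theorem [20]: the real zero set of a polynomial of degree at most $\Delta$ in $n$ variables has at most $\Delta(2\Delta-1)^{n-1}$ connected components.

**The models.** Put

$$
k=(32B)^2,\qquad s=\frac1{64k^3},\qquad M=\left\lfloor\min\left\{\frac dk,\frac{s^2}{16\lambda}\right\}\right\rfloor .
$$

It suffices to prove $p\ge M-\log_2(6B)$, so assume $M\ge1$.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. For $x\in[0,k]$, define a law $\mu_x$ on $\mathbb R^k$ that gives $-\mathbf e_j$ the mass

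$$
\pi_j(x)=\frac{(x-j+\frac12)^2}{16k^3},\qquad j=1,\dots,k,
$$

and gives the remaining mass to $s(1,\dots,1)$. We have $\sum_j\pi_j(x)\le1/16$, and all these vectors have norm at most one.

If $x=j-\frac12$, the vector $w=\mathbf e_j/s$ has $\mathbb E_{\mu_x}(1-\langle w,v\rangle)_+\le1/16$.

If $x$ is an integer, then every $\pi_j(x)\ge s$. For any $w$, writing $\chi=s\sum_j(w_j)_+$, we obtain

$$
\mathbb E_{\mu_x}(1-\langle w,v\rangle)_+\ge\tfrac{15}{16}(1-\chi)_++\chi\ge\tfrac{15}{16}.
$$

Reserve $M$ disjoint blocks of $k$ coordinates in $\mathbb R^d$. For $t\in[0,k]^M$, choose a uniform block $i$, draw $v\sim\mu_{t_i}$ in that block, and output $(yv,y)$ with an independent uniform label $y$. This law is induced by a model $g_t$ on one fixed input distribution, namely $y$ together with a uniform variable on $[0,1]$.

Let $\mathcal C$ be the set of the $k^M$ centers of unit cells. Let $\mathcal B$ be the compact set of points in $[0,k]^M$ with at least $M/2$ integer coordinates. The preceding estimates give

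$$
F_s(g_t)\le\frac1{16}+\frac{\lambda M}{s^2}\le\frac18\quad(t\in\mathcal C),\qquad
F_s(g_t)\ge\frac{15}{32}\quad(t\in\mathcal B).
$$

The difference exceeds $1/3$.

**One auxiliary parameter value.** Fix the seed. The law $P_{g_t}$ is supported on a fixed finite set, and its masses are quadratic in $t$. Hence $f(g_t,a)$ is the restriction of a polynomial $f_a$ of degree at most $2B$.

Put $\tau=\min_{t\in\mathcal B}F_c(g_t)$. For $t^\circ\in\mathcal C$, success on the class indexed by $\{t^\circ\}\cup\mathcal B$ requires $f_a(t^\circ)<\tau$ for some $a$.

Fix $a$. Choose $\tau'<\tau$ so that $Y=\{t\in\mathbb R^M:f_a(t)\le\tau'\}$ contains every center with $f_a<\tau$. The set $Y$ misses $\mathcal B$. We count the closed unit cells of $[0,k]^M$ that meet $Y$.

For each such cell, choose a face $Q$ of least dimension that meets $Y$, allowing the cell itself. Its codimension is less than $M/2$, since $Y$ misses $\mathcal B$. By minimality, $Y$ misses the relative boundary of $Q$. Thus the relative interior of $Q$ contains an entire connected component of $Y\cap\operatorname{aff}(Q)$. Distinct faces with the same affine hull give distinct components.

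The set $Y\cap\operatorname{aff}(Q)$ is the projection of

$$
\{(t,x)\in\operatorname{aff}(Q)\times\mathbb R:\ f_a(t)-\tau'+x^2=0\}.
$$

By Milnor's theorem, it has at most $(4B)^{M+1}$ components. There are at most $2^M(k+1)^{M/2}$ possible affine hulls, and each chosen face belongs to at most $2^{M/2}$ cells. The number of cells meeting $Y$ is therefore at most

$$
2^M\big(2(k+1)\big)^{M/2}(4B)^{M+1}\le4B\big(16B\sqrt k\big)^M=4B\,2^{-M}k^M .
$$

**All parameter values.** Each seed succeeds for at most a fraction $4B\,2^{p-M}$ of the centers. Averaging over the seed gives $2/3\le4B\,2^{p-M}$, as required. ∎

### F. Proof of Proposition 5

**Lower bound.** Write $n(u)=\langle\theta,\mathrm{ReLU}(Wu)\rangle$ and $w=\frac12W^\top\theta$. Then $\frac12(n(v)-n(-v))=\langle w,v\rangle$ and $\|W\|_F^2\ge4\|w\|^2$.

The data in Section IV-A have the form $(yv,y)$, with $y$ uniform and independent of $v$. By convexity of the hinge loss, the server objective on such data is at least the SVM objective at $w$ with weight decay $4\lambda$. Equality is attained by two rows $\pm\sqrt2\,w$ with output weights $\pm1/\sqrt2$. The proof of Proposition 1 therefore applies with $4\lambda$ in place of $\lambda$.

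**Upper bound.** We reduce the width by Maurey's sampling argument [21]. Let $q_0=\lceil4/(\lambda\varepsilon^2)\rceil$. Fix $g$, take an optimal $(W,\theta)$ with rows $w_i$, and put

$$
R=\sum_i|\theta_i|\,\|w_i\|\le\|W\|_F\le\lambda^{-1/2}.
$$

If $R=0$, use the zero network. Otherwise, draw $q_0$ independent indices with probabilities $|\theta_i|\|w_i\|/R$. Give each sampled neuron the row $Rw_i/(\sqrt{q_0}\|w_i\|)$ and the output weight $\operatorname{sign}(\theta_i)/\sqrt{q_0}$.

The new first layer has Frobenius norm $R$. At every $u$, the new prediction has mean $n(u)$ and variance at most $R^2/q_0\le\varepsilon^2/4$. Hence the server of width $q_0$ with $\Theta=\{\pm q_0^{-1/2}\}^{q_0}$ has value between $F_s(g)$ and $F_s(g)+\varepsilon/2$ for every $g$. Apply Proposition 3 to this server with tolerance $\varepsilon/2$. ∎

## V. Conclusion

The storage needed by an auxiliary network depends on the form of the local loss. For an SVM server and worst-case client-side models, a per-sample loss requires storage proportional to the dimension of the smashed data. With IID clients, pairs remove this dependence, and triples attain the optimal size $\tilde\Theta(\min\{d,1/\lambda\})$ at fixed order and tolerance. Unrestricted heterogeneity restores the linear cost.

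These results concern population objectives and trainable storage. They give no convergence rate for stochastic training, do not count computation, and have not been tested experimentally. The saving at order three appears only when $d$ is large compared with $1/(\lambda\varepsilon^3)$. At order two, we have not closed the gap between $1/\lambda$ and $1/\lambda^2$.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," arXiv:2004.12088.

[3] D.-J. Han, H. I. Bhatti, J. Lee, and J. Moon, "Accelerating federated learning with split learning on locally generated losses," *ICML Workshop on Federated Learning for User Privacy and Data Confidentiality*, 2021.

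[4] Y. Mu and C. Shen, "Communication and storage efficient federated split learning," *IEEE ICC*, 2023, arXiv:2302.05599.

[5] Y. Mu and C. Shen, "Federated split learning with improved communication and storage efficiency," arXiv:2507.15816.

[6] E. Belilovsky, M. Eickenberg, and E. Oyallon, "Decoupled greedy learning of CNNs," *ICML*, 2020.

[7] S. Nair, M. Lin, P. Ju, A. Talebi, E. S. Bentley, and J. Liu, "FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation," *ICML*, 2025.

[8] Y. Wang, Z. Ni, S. Song, L. Yang, and G. Huang, "Revisiting locally supervised learning: An alternative to end-to-end training," *ICLR*, 2021.

[9] A. Nøkland and L. H. Eidnes, "Training neural networks with local error signals," *ICML*, 2019.

[10] S. Duan, S. Yu, and J. C. Príncipe, "Modularizing deep learning via pairwise learning with kernels," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.

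[11] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner, "Multi-observation elicitation," *COLT*, 2017.

[12] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[13] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," *Machine Learning*, 2006.

[14] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

[17] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *ICALP*, 2016.

[18] M. Ben-Or, "Lower bounds for algebraic computation trees," *STOC*, 1983.

[19] Y. Yomdin, "Remez-type inequality for discrete sets," *Israel J. Math.*, 2011.

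[20] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, 1964.

[21] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.
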